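\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Projections onto moving polyhedra]{A short proof of Lipschitz continuity of projections onto moving polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of the theorem of Bednarczuk and Rutkowski on local Lipschitz continuity of projections onto parametric polyhedra in a Hilbert space. The proof compares two projections directly, by means of one lemma on sign-preserving linear combinations. It uses only the relaxed constant rank constraint qualification and nonemptiness of the polyhedra, so the stable representation hypothesis of the original theorem can be removed.
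\end{abstract}

\maketitle

\section{Introduction}

When a closed convex subset of a Hilbert space moves, the projection of a point onto it is in general only H\"older continuous, with exponent $1/2$, with respect to the motion \cite{AW}. Polyhedra behave better. If the normals are fixed and only the right-hand sides vary, the projection is Lipschitz continuous by a theorem of Yen \cite{Yen}; see \cite{KT} for related estimates and \cite{CFP} for the Lipschitz modulus. In finite dimensions and for smooth constraints, constant rank conditions allow one to represent the projection as a continuous selection of finitely many smooth maps \cite{PR,Lu}.

Here both the normals and the right-hand sides vary, and no smoothness is assumed. Let $\HH$ be a real Hilbert space, $\DD$ an arbitrary nonempty subset of a normed space, and $I_1,I_2$ disjoint finite index sets. Neighbourhoods of parameters are always taken relative to $\DD$. Given locally Lipschitz functions $f_i:\DD\to\R$ and $g_i:\DD\to\HH$, put
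\begin{equation}\label{eq:C}
C(p):=\left\{x\in\HH\ \middle|\
\begin{array}{ll}
\ip{x}{g_i(p)}=f_i(p), & i\in I_1,\\
\ip{x}{g_i(p)}\le f_i(p), & i\in I_2
\end{array}\right\}.
\end{equation}
When $C(p)\neq\emptyset$, we write $P(v,p)$ for the projection of $v\in\HH$ onto $C(p)$.

The main theorem of Bednarczuk and Rutkowski \cite[Theorem 6.4]{BR} is the estimate
\begin{equation}\label{eq:main}
\|(v_1-v_2)-2[P(v_1,p_1)-P(v_2,p_2)]\|\le\|v_1-v_2\|+\ell^0\|p_1-p_2\|
\end{equation}
near a given pair $(\bar v,\bar p)$. It implies that $P$ is Lipschitz near that pair. They assume that the sets $C(p)$ have a representation which satisfies the relaxed constant rank constraint qualification (RCRCQ) of Minchenko and Stakhovski \cite{MS} and which is \emph{stable}, meaning that certain faces persist under perturbation. Their proof combines the Lipschitz-like property of $C$ from \cite{BR0}, a continuity analysis of Lagrange multipliers, and a stability criterion for variational systems due to Mordukhovich, Nghia and Pham \cite{MNP}. We know of no other proof of this theorem in its full generality.

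We prove \eqref{eq:main} without these tools, assuming only RCRCQ and $C(p)\ne\emptyset$ for $p$ near $\bar p$. Up to a small error, the difference of two projections is a combination of the normals whose coefficients are the differences of the multipliers. These coefficients need not be small. They can, however, be replaced by coefficients which have the same signs and are controlled by the norm of the combination. Since complementarity involves only the signs, one inner product then gives the Lipschitz bound.

For a fixed matrix, sign-preserving decompositions with bounded coefficients are a classical device. They are closely related to Hoffman's error bound \cite{Hof} and to the estimates of Mangasarian and Shiau \cite{MSh}. They were used for sensitivity analysis by Cook, Gerards, Schrijver and Tardos \cite{CGST} in linear programming and by Granot and Skorin-Kapov \cite{GS} in quadratic programming. The existence of locally bounded multipliers under RCRCQ is also known \cite[Proposition 1]{BR0}. What we add is a sign-preserving bound that is uniform under RCRCQ, obtained by a least-norm argument, and its application to the \emph{difference} of two multipliers when the normals move.

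Section \ref{sec:facts} contains the two textbook facts about projections that we need, and Section \ref{sec:rcrcq} contains the lemma on coefficients. Section \ref{sec:stable} recalls stable representations, which serve only for the comparison with \cite{BR}. The estimate is proved in Section \ref{sec:main}, and Section \ref{sec:conclusion} is a brief summary.

\section{Underlying facts}\label{sec:facts}

Let $x_1,x_2$ be the projections of $v_1,v_2$ onto the same nonempty closed convex set. Adding the inequalities $\ip{v_1-x_1}{x_2-x_1}\le0$ and $\ip{v_2-x_2}{x_1-x_2}\le 0$ gives $\|x_1-x_2\|^2\le\ip{v_1-v_2}{x_1-x_2}$. Hence
\begin{equation}\label{eq:nonexp}
\|x_1-x_2\|\le\|v_1-v_2\|,\qquad \|(v_1-v_2)-2(x_1-x_2)\|\le\|v_1-v_2\|.
\end{equation}

Put $h_i(p,x):=\ip{x}{g_i(p)}-f_i(p)$. The second fact is the multiplier rule for linear constraints. It is a form of Farkas' lemma and needs no constraint qualification.

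\begin{proposition}[see {\cite[Theorems 6.40 and 6.41]{Deu}}]\label{prop:kkt}
A point $x\in C(p)$ equals $P(v,p)$ if and only if there are real numbers $\lambda_i$, $i\in I_1\cup I_2$, such that
\begin{equation}\label{eq:kkt}
v-x=\sum_i\lambda_i g_i(p),\qquad \lambda_i\ge0\ \text{ and }\ \lambda_ih_i(p,x)=0\quad\text{for } i\in I_2.
\end{equation}
\end{proposition}

\section{RCRCQ and Lagrange multipliers}\label{sec:rcrcq}

Fix $\bar p\in\DD$ and $\bar x\in C(\bar p)$, and let
\[
A:=\{i\in I_1\cup I_2\mid h_i(\bar p,\bar x)=0\}\supset I_1
\]
be the set of active indices.

\begin{definition}[\cite{MS}, {\cite[Definition 3.1]{BR}}]
The system \eqref{eq:C} satisfies \emph{RCRCQ} at $(\bar p,\bar x)$ if, for all $p$ in some neighbourhood of $\bar p$,
\begin{equation}\label{eq:rank}
\rank\{g_i(p)\mid i\in J\}=\rank\{g_i(\bar p)\mid i\in J\}\quad\text{whenever } I_1\subset J\subset A.
\end{equation}
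\end{definition}

We equip $\R^A$ with the Euclidean norm $|\cdot|$ and the dot product, and define
\[
G_p:\R^A\to\HH,\qquad G_p\lambda:=\sum_{i\in A}\lambda_ig_i(p).
\]
We also write $h(p,x):=(h_i(p,x))_{i\in A}$. Since the data are locally Lipschitz, there is $\ell>0$ such that, for all $p_1,p_2$ near $\bar p$ and all $x\in\HH$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\|G_{p_1}-G_{p_2}\|&\le\ell\|p_1-p_2\|,\\
|h(p_1,x)-h(p_2,x)|&\le\ell(1+\|x\|)\|p_1-p_2\|.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:sign}
Assume RCRCQ at $(\bar p,\bar x)$. There are $\kappa>0$ and a neighbourhood $U$ of $\bar p$ with the following property. For every $p\in U$ and $\lambda\in\R^A$ there is $\nu\in\R^A$ such that
\begin{equation}\label{eq:sign}
G_p\nu=G_p\lambda,\qquad \nu_i\text{ is a nonnegative multiple of }\lambda_i\text{ for each } i\in A\cap I_2,
\end{equation}
and $|\nu|\le\kappa\|G_p\lambda\|$.
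\end{lemma}

\begin{proof}
For each $J$ with $I_1\subset J\subset A$, choose $B_J\subset J$ such that the vectors $g_i(\bar p)$, $i\in B_J$, form a basis of $\operatorname{span}\{g_i(\bar p)\mid i\in J\}$. There is $\kappa>0$ such that $2|\mu|\le\kappa\|G_{\bar p}\mu\|$ for every $\mu$ supported in one of the finitely many sets $B_J$. Let $U$ be a neighbourhood of $\bar p$ on which \eqref{eq:rank} holds and $\|G_p-G_{\bar p}\|\le1/\kappa$. For $p\in U$ and the same vectors $\mu$ we get
\begin{equation}\label{eq:basis}
|\mu|\le\kappa\|G_p\mu\|.
\end{equation}
Thus the vectors $g_i(p)$, $i\in B_J$, are linearly independent, and by \eqref{eq:rank} they form a basis of $\operatorname{span}\{g_i(p)\mid i\in J\}$.

Now fix $p\in U$ and $\lambda\in\R^A$. The solutions of \eqref{eq:sign} form a closed set containing $\lambda$. Let $\nu$ be a solution of least norm, and put $J:=I_1\cup\{i\mid\nu_i\ne0\}$. By the first paragraph, $G_p\nu=G_p\mu$ for some $\mu$ supported in $B_J$. For small $t>0$ the vector $(1-t)\nu+t\mu$ also solves \eqref{eq:sign}, because it vanishes outside $J$ and has the signs of $\nu$ on $J\cap I_2$. By minimality, $|\nu|\le(1-t)|\nu|+t|\mu|$. Hence $|\nu|\le|\mu|\le\kappa\|G_p\lambda\|$ by \eqref{eq:basis}.
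\end{proof}

\section{Stable representations}\label{sec:stable}

We recall the hypothesis of \cite{BR} in order to state the theorem of that paper exactly. An \emph{equivalent representation} of $C$ is a finite system of the form \eqref{eq:C}, with locally Lipschitz data $\tilde f_i,\tilde g_i$, $i\in\tilde I_1\cup\tilde I_2$, whose solution set is $C(p)$ for every $p\in\DD$.

\begin{definition}[{\cite[Definition 5.2]{BR}}]
Let $\bar v\notin C(\bar p)$. An equivalent representation is \emph{stable} at $(\bar p,\bar v,\bar x)$ if there is a set $K\subset\tilde I_2$ of indices active at $(\bar p,\bar x)$ with the following two properties.
\begin{enumerate}
\item[(S1)] The vectors $\tilde g_i(\bar p)$, $i\in\tilde I_1\cup K$, are linearly independent, and $\bar v-\bar x$ is a linear combination of them whose coefficients are positive on $K$.
\item[(S2)] Let $L\subset\tilde I_2\setminus K$ be any set of active indices, possibly empty, such that $\tilde g_i(\bar p)$, $i\in\tilde I_1\cup K\cup L$, are linearly independent. Then every neighbourhood of $\bar x$ meets the set
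\[
R_{K,L}(p):=\{x\in C(p)\mid\ip{x}{\tilde g_i(p)}=\tilde f_i(p),\ i\in K\cup L\}
\]
for all $p$ sufficiently close to $\bar p$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:nonempty}
By (S1), the choice $L=\emptyset$ is allowed in (S2). Since $R_{K,\emptyset}(p)\subset C(p)$, stability implies that $C(p)\ne\emptyset$ for all $p$ near $\bar p$. We use no other consequence of stability.
\end{remark}

\section{Main results}\label{sec:main}

Let $C_A(p)\supset C(p)$ be the polyhedron defined by the constraints in \eqref{eq:C} with indices in $A$, and let $P_A(v,p)$ be the projection of $v$ onto $C_A(p)$. We first estimate $P_A$.

\begin{proposition}\label{prop:compare}
Assume RCRCQ at $(\bar p,\bar x)$. Let $\kappa$ and $U$ be as in Lemma \ref{lem:sign}, with $U$ so small that \eqref{eq:lip} holds on it. Let $v\in\HH$, and for $j=1,2$ let $p_j\in U$, $C_A(p_j)\neq\emptyset$ and $x_j:=P_A(v,p_j)$. Then
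\begin{equation}\label{eq:compare}
\|x_1-x_2\|\le\kappa\ell\,\bigl(1+\|x_1\|+\|v-x_1\|\bigr)\|p_1-p_2\|.
\end{equation}
\end{proposition}

\begin{proof}
Proposition \ref{prop:kkt}, applied to $C_A(p_j)$, gives multipliers $\lambda^j\in\R^A$ with $v-x_j=G_{p_j}\lambda^j$. The replacement \eqref{eq:sign} preserves the conditions \eqref{eq:kkt}, so by Lemma \ref{lem:sign} we may assume $|\lambda^1|\le\kappa\|v-x_1\|$. Put
\[
d:=x_1-x_2=G_{p_2}\lambda^2-G_{p_1}\lambda^1,\qquad w:=G_{p_2}(\lambda^2-\lambda^1).
\]
By \eqref{eq:lip},
\[
\|d-w\|=\|(G_{p_2}-G_{p_1})\lambda^1\|\le a,\qquad\text{where } a:=\kappa\ell\|v-x_1\|\,\|p_1-p_2\|.
\]

Apply Lemma \ref{lem:sign} to $p_2$ and $\lambda^2-\lambda^1$. It gives $\nu$ with $w=G_{p_2}\nu$ and $|\nu|\le\kappa\|w\|$. For $i\in A\cap I_2$, the number $\nu_i$ is a nonnegative multiple of $\lambda^2_i-\lambda^1_i$, and \eqref{eq:kkt} and feasibility yield
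\[
(\lambda^2_i-\lambda^1_i)\bigl[h_i(p_1,x_1)-h_i(p_2,x_2)\bigr]=\lambda^2_ih_i(p_1,x_1)+\lambda^1_ih_i(p_2,x_2)\le0.
\]
For $i\in I_1$ we have $h_i(p_1,x_1)=h_i(p_2,x_2)=0$. Therefore $\nu\cdot h(p_1,x_1)\le\nu\cdot h(p_2,x_2)$, and by \eqref{eq:lip}
\[
\ip{w}{d}=\nu\cdot\bigl[h(p_2,x_1)-h(p_2,x_2)\bigr]\le\nu\cdot\bigl[h(p_2,x_1)-h(p_1,x_1)\bigr]\le b\|w\|,
\]
where $b:=\kappa\ell(1+\|x_1\|)\|p_1-p_2\|$. Consequently,
\[
\|d\|^2=\|d-w\|^2+2\ip{w}{d}-\|w\|^2\le a^2+2b\|w\|-\|w\|^2\le a^2+b^2.
\]
Thus $\|d\|\le a+b$, which is \eqref{eq:compare}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bar p\in\DD$ and $\bar v\in\HH$. Assume that $C(p)\ne\emptyset$ for all $p$ near $\bar p$ and that RCRCQ holds at $(\bar p,\bar x)$, where $\bar x:=P(\bar v,\bar p)$. Then there are $\ell^0>0$ and neighbourhoods $W$ of $\bar v$ and $U$ of $\bar p$ such that \eqref{eq:main} holds for all $(v_1,p_1),(v_2,p_2)\in W\times U$.
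\end{theorem}

\begin{proof}
Take $U$ as in Proposition \ref{prop:compare}, so small that $C(p)\ne\emptyset$ on $U$. Then $P_A$ is defined on $\HH\times U$. The multipliers of inactive constraints vanish, so $P_A(\bar v,\bar p)=\bar x$ by Proposition \ref{prop:kkt}. Fix $M>1+\|\bar x\|+\|\bar v-\bar x\|$. By \eqref{eq:nonexp}, and by \eqref{eq:compare} with $p_1=\bar p$,
\begin{align*}
\|P_A(v,p)-\bar x\|&\le\|P_A(v,p)-P_A(\bar v,p)\|+\|P_A(\bar v,p)-P_A(\bar v,\bar p)\|\\
&\le\|v-\bar v\|+\kappa\ell M\|p-\bar p\|.
\end{align*}
We can therefore choose $W$ and shrink $U$ so that, for all $(v,p)\in W\times U$, the point $x=P_A(v,p)$ satisfies
\[
1+\|x\|+\|v-x\|\le M\qquad\text{and}\qquad h_i(p,x)<0\quad\text{for } i\in I_2\setminus A.
\]
This point lies in $C(p)$ and is nearest to $v$ in the larger set $C_A(p)$. Hence $P=P_A$ on $W\times U$. By \eqref{eq:nonexp} and \eqref{eq:compare}, the left-hand side of \eqref{eq:main} is at most
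\begin{multline*}
\|(v_1-v_2)-2[P(v_1,p_1)-P(v_2,p_1)]\|+2\|P(v_2,p_1)-P(v_2,p_2)\|\\
\le\|v_1-v_2\|+2\kappa\ell M\|p_1-p_2\|.
\end{multline*}
So we may take $\ell^0=2\kappa\ell M$.
\end{proof}

The theorem of Bednarczuk and Rutkowski is a special case.

\begin{corollary}[{\cite[Theorem 6.4]{BR}}]\label{cor:BR}
Let $\bar p\in\DD$, $\bar v\notin C(\bar p)$ and $\bar x=P(\bar v,\bar p)$. Assume that $C$ has an equivalent representation which satisfies RCRCQ at $(\bar p,\bar x)$ and is stable at $(\bar p,\bar v,\bar x)$. Then there are $\ell^0>0$ and neighbourhoods $W$ of $\bar v$ and $U$ of $\bar p$ such that \eqref{eq:main} holds for all $(v_1,p_1),(v_2,p_2)\in W\times U$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:nonempty}, Theorem \ref{thm:main} applies to the given representation. The map $P$ depends only on the sets $C(p)$.
\end{proof}

The next example is not needed for the proof. It shows that Theorem \ref{thm:main} is strictly more general than Corollary \ref{cor:BR}, even though the corollary allows a change of representation.

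\begin{example}
Let $\HH=\R^3$ with standard basis $e_1,e_2,e_3$, let $\DD=\R$, and put
\[
C(p)=\{x\in\R^3\mid x_1\le0,\ x_2\le0,\ x_3\le0,\ x_1+x_2\le p\}.
\]
Take $\bar p=0$ and $\bar v=e_3$, so that $\bar x=0$. The normals are constant and the sets are nonempty, so Theorem \ref{thm:main} applies.

Suppose that some equivalent representation is stable and satisfies RCRCQ. The set $C(0)=-\R^3_+$ has interior points, so $\tilde g_i(0)=0$ for $i\in\tilde I_1$, and (S1) forces $\tilde I_1=\emptyset$. All active normals $\tilde g_i(0)$ lie in $\R^3_+$. By (S1) again, $K$ consists of a single index, whose normal is a positive multiple of $e_3$.

For $p<0$ the polyhedron $C(p)$ has a facet in each of the planes $x_1=0$ and $x_2=0$, and every facet is cut out by an inequality of the representation. Hence there are indices $i_1,i_2$ and negative numbers $p_n\to0$ such that $\tilde f_{i_j}(p_n)=0$ and $\tilde g_{i_j}(p_n)$ is a positive multiple of $e_j$ for $j=1,2$. By continuity, $i_j$ is active at $(\bar p,\bar x)$ and $\tilde g_{i_j}(0)$ is a multiple of $e_j$. This multiple is nonzero, by \eqref{eq:rank} with $J=\{i_j\}$. So $L=\{i_1,i_2\}$ is allowed in (S2). But
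\[
R_{K,L}(p_n)\subset C(p_n)\cap\{x\mid x_1=x_2=0\}=\emptyset,
\]
a contradiction.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The estimate \eqref{eq:main} follows from the multiplier rule and two applications of Lemma \ref{lem:sign}, which is the only place where the rank condition enters. The two parameters are compared directly, with no path between them, so nothing is required of the set $\DD$. The proof gives the constant $\ell^0=2\kappa\ell M$ for any $M>1+\|\bar x\|+\|\bar v-\bar x\|$. Under RCRCQ, the only further hypothesis is the one needed to define $P$, namely that the sets $C(p)$ are nonempty near $\bar p$.

\begin{thebibliography}{99}

\bibitem{AW} H.~Attouch and R.~J.-B. Wets, \emph{Quantitative stability of variational systems. II. A framework for nonlinear conditioning}, SIAM J. Optim. \textbf{3} (1993), 359--381.

\bibitem{BR0} E.~M. Bednarczuk and K.~E. Rutkowski, \emph{On Lipschitz-like property for polyhedral moving sets}, arXiv:1811.05166 (2018).

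\bibitem{BR} E.~M. Bednarczuk and K.~E. Rutkowski, \emph{On Lipschitz continuity of projections onto polyhedral moving sets}, arXiv:1909.13715 (2019). Statement numbers refer to the arXiv text.

\bibitem{CFP} M.~J. C\'anovas, M.~Fukushima and J.~Parra, \emph{Lipschitz modulus of the argmin mapping in convex quadratic optimization}, arXiv:2511.11455 (2025).

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Programming \textbf{34} (1986), 251--264.

\bibitem{Deu} F.~Deutsch, \emph{Best Approximation in Inner Product Spaces}, CMS Books in Mathematics, vol.~7, Springer, New York, 2001.

\bibitem{GS} F.~Granot and J.~Skorin-Kapov, \emph{Some proximity and sensitivity results in quadratic integer programming}, Math. Programming \textbf{47} (1990), 259--268.

\bibitem{Hof} A.~J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

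\bibitem{KT} D.~Klatte and G.~Thiere, \emph{Error bounds for solutions of linear equations and inequalities}, Z. Oper. Res. \textbf{41} (1995), 191--214.

\bibitem{Lu} S.~Lu, \emph{Variational conditions under the constant rank constraint qualification}, Math. Oper. Res. \textbf{35} (2010), 120--139.

\bibitem{MSh} O.~L. Mangasarian and T.-H. Shiau, \emph{Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems}, SIAM J. Control Optim. \textbf{25} (1987), 583--595.

\bibitem{MS} L.~Minchenko and S.~Stakhovski, \emph{On relaxed constant rank regularity condition in mathematical programming}, Optimization \textbf{60} (2011), 429--440.

\bibitem{MNP} B.~S. Mordukhovich, T.~T.~A. Nghia and D.~T. Pham, \emph{Full stability of general parametric variational systems}, Set-Valued Var. Anal. \textbf{26} (2018), 911--946.

\bibitem{PR} J.-S. Pang and D.~Ralph, \emph{Piecewise smoothness, local invertibility, and parametric analysis of normal maps}, Math. Oper. Res. \textbf{21} (1996), 401--426.

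\bibitem{Yen} N.~D. Yen, \emph{Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint}, Math. Oper. Res. \textbf{20} (1995), 695--708.

\end{thebibliography}

\end{document}
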